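\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\b{\beta}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\HH{{\mathbb H}}
\def\K{{\mathbb K}}
\def\bS{{\bf S}}
\def\cZ{{\mathcal Z}}
\def\cA{{\mathcal A}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\sA{{\mathsf A}}
\def\sB{{\mathsf B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Fisher zeros of $\beta$-ensembles\\ with an off-critical equilibrium density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

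\begin{abstract}
We obtain the asymptotics of the partition function of $\b$-ensembles, down to constant order and locally uniformly on the whole half-plane $\Re\b>0$, for confining potentials which are analytic near the support of an off-critical equilibrium density. When the effective potential is positive off the support, the zeros leave every compact set if there is one cut; if there are two, they approach explicit points on a family of rays, provided that an entropy parameter is nonzero. When the effective potential has one additional nondegenerate zero, they condense on the lines $\Re\b=1/k$, $k\geq1$, and the limiting number of outliers jumps at each $\b=1/k$.
\end{abstract}

\section{Introduction}

We are interested in large $\b$-ensembles on $\R$ when the inverse temperature is complex. For real $\b>0$, the $n$ particles have the joint density
\begin{equation}
{\bf P}^V_{n,\b}(\lambda)=\frac{1}{\cZ_n^V(\b)}|\Delta(\lambda)|^\b e^{-\frac\b2 n\sum_iV(\lambda_i)},\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i),
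\end{equation}
where
\begin{equation}\label{Z}
\cZ_n^V(\b)=\int_{\R^n}|\Delta(\lambda)|^\b e^{-\frac\b2 n\sum_iV(\lambda_i)}\,d\lambda .
\end{equation}
Throughout, $V$ is continuous and $V(x)\geq2(1+\varepsilon)\log(1+|x|)$ for some $\varepsilon>0$ and large $|x|$. Then (\ref{Z}) is holomorphic for $\Re\b>1/(\varepsilon n)$, a domain which increases to $\HH=\{\Re\b>0\}$. The equilibrium measure $\mu_V$ is the probability measure minimizing
\[\cE_V(\mu)=\int V d\mu-\iint\log|x-y|\,d\mu(x)d\mu(y).\]
Our standing assumption is the following.
\begin{itemize}
\item[(A)] (Off-criticality) The support $\bS$ of $\mu_V$ is a union of disjoint intervals $\bS_h=[\alpha_h^-,\alpha_h^+]$, $0\leq h\leq q$, called cuts. The potential $V$ is analytic near $\bS$, and the density of $\mu_V$ is $\rho_V=P\sqrt{|\Pi|}$, where $\Pi(x)=\prod_h(x-\alpha_h^-)(x-\alpha_h^+)$ and $P$ is analytic and positive on $\bS$.
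\end{itemize}
For a suitable constant $c_V$, the effective potential
\[\cF(x)=V(x)-2\int\log|x-y|\,d\mu_V(y)-c_V\]
is nonnegative and vanishes on $\bS$. We treat two situations.
\begin{itemize}
\item[(R)] (Regular case) $\cF>0$ outside $\bS$.
\item[(O)] (Outpost) Outside $\bS$, $\cF$ has exactly one zero $y_*$; it is $C^2$ near $y_*$ and $\cF''(y_*)>0$.
\end{itemize}

Complex temperatures appear as soon as the log-density $\mathcal L^V_{n,\b}=\log{\bf P}^V_{n,\b}(\lambda)$ is viewed as a random variable, since
\begin{equation}\label{mgf}
\E\big[e^{z\mathcal L^V_{n,\b}}\big]=\frac{\cZ_n^V(\b(1+z))}{\cZ_n^V(\b)^{1+z}}.
\end{equation}
Bufetov et al.\ \cite{BMSS} obtained the asymptotic equipartition property and a central limit theorem for this variable. Dal Borgo, Hovhannisyan and Rouault \cite{DHR} added a large deviation principle. They also proved mod-Gaussian convergence for the Hermite, Laguerre and circular ensembles, and conjectured it for analytic potentials under (A) and (R). In their examples a Selberg formula gives (\ref{mgf}) for all $\Re z>-1$, and shows that $\cZ_n^V$ has no zero in $\HH$. Zeros in the complex temperature, or Fisher zeros \cite{Fi}, are the classical signature of phase transitions. It is natural to ask whether their absence is a property of the log-gas or only of its solvable examples.

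The expansions known for real $\b$ do not answer this question. The integral (\ref{Z}) oscillates: already in the Hermite case, $|\cZ_n(\b)|/\cZ_n(\Re\b)$ decays like $e^{-cn}$, with a rate $c$ which is unbounded as $|\Im\b|$ grows. An exponentially unlikely event, such as the escape of one particle, therefore cannot be discarded a priori.

The aim of this paper is to find the asymptotics of $\cZ_n^V$ on every compact subset of $\HH$, under (A) and either (R) or (O) (Theorem \ref{main}), and to locate the zeros. Three behaviors occur.
\begin{enumerate}
\item Under (R) with one cut, each compact subset of $\HH$ is free of zeros for large $n$.
\item Under (R) with several cuts, a compact set contains a bounded number of zeros, and they avoid the real axis. With two cuts, they exist exactly when an entropy parameter $v$ is nonzero, and they approach explicit points on the rays $\R_+(|v|+(2j+1)\pi i)$, $j\in\Z$.
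\item Under (O), zeros condense on each line $\Re\b=1/k$, with linear density $k\log n/4\pi$, and pinch the real axis. The points $\b=1,\frac12,\frac13,\dots$ are transitions: between them, the number of particles near $y_*$ converges to $\lfloor1/\b\rfloor$.
\end{enumerate}
The conjecture of \cite{DHR} is a by-product. Hard edges, the unit circle and densities which violate (A) are not considered.

The method is to remove the oscillations in the tridiagonal model. Its entries are independent and have small fluctuations, so their contours can be rotated while the matrix stays close to a real symmetric one. The deformed complex measure has bounded total variation.

The paper is organized as follows. Section \ref{examples} gives examples of the three regimes. Section \ref{selberg} collects what we need on the Hermite ensemble. The results are stated in Section \ref{results} and proved in Section \ref{proofs}. An appendix (Section \ref{appendix}) contains two lemmas of potential theory.

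\section{Basic examples}\label{examples}

1) The Hermite potential $H(x)=x^2/2$ satisfies (A) and (R) with one cut. Here $\mu_H$ is the semicircle law on $[-2,2]$ and $\cE_H(\mu_H)=3/4$. We write $\cF^H$ for its effective potential.

\medskip
In the next two examples we choose polynomials $\Pi$ and $p$, and let $V'$ be the polynomial part of $p\sqrt\Pi$ at infinity. Then $\frac12(V'-p\sqrt\Pi)$ is the Cauchy transform of $\rho_V=|p|\sqrt{|\Pi|}/2\pi$, and $\cF'=p\sqrt\Pi$ outside $\bS$. The constant $C>0$ normalizes the mass.

\medskip
\noindent 2) (Two cuts) Take $0\leq t\leq1$ and
\[\Pi(x)=(x^2-1)(x^2-4),\qquad p(x)=C\big(x^3+x+t(x^2-\varsigma)\big),\]
where $\varsigma\in(0,1)$ is defined by $\int_{-1}^1(x^2-\varsigma)\sqrt{\Pi}\,dx=0$. The function $p$ is increasing and $\int_{-1}^1p\sqrt\Pi\,dx=0$, so this sextic potential satisfies (A) and (R). The mass of $[1,2]$ exceeds $1/2$ by a positive multiple of $t$. For $t>0$ we have $|p(x)|>|p(-x)|$ on $[1,2]$.

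\medskip
\noindent 3) (Outpost) Take $y_*>2$, $\Pi(x)=x^2-4$ and $p(x)=C(x-x_0)(x-y_*)$, where $x_0\in(2,y_*)$ is defined by $\int_2^{y_*}p\sqrt\Pi\,dx=0$. This quartic potential, the usual model for the birth of a cut \cite{Ey}, satisfies (A) and (O).

\section{Selberg formula and tridiagonal model}\label{selberg}

We write $\b'=\b/2$, $\sigma=\Re\b$ and $\sigma'=\sigma/2$. Powers are principal. For $\b,a\in\HH$, Mehta's limit of the Selberg formula (see \cite[Chapter 4]{F10}) reads
\begin{equation}\label{mehta}
\int_{\R^N}|\Delta(x)|^\b e^{-\frac a2\sum_ix_i^2}dx=(2\pi)^{N/2}a^{-\frac N2-\b'\frac{N(N-1)}2}\prod_{j=1}^N\frac{\Gamma(1+j\b')}{\Gamma(1+\b')}.
\end{equation}
Take $a=N\b'$ and sum Stirling's formula with remainder $O(j^{-3})$. As in \cite{DHR}, we get, locally uniformly on $\HH$,
\begin{equation}\label{ZH}
\log\cZ_N^H(\b)=-\tfrac34\b'N^2+\b'N\log N+f_0(\b)N+R(\b)\log N+B_H(\b)+o(1),
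\end{equation}
where $B_H$ is holomorphic and
\[f_0(\b)=\log2\pi-\log\Gamma(1+\b')+\b'\log\b'-\frac{1+\b'}2,\qquad R(\b)=\frac{3+\b'+1/\b'}{12}.\]

For $k\geq1$, let $e_k$ be the image of the signed measure $\sqrt{2k}\cos(k\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$ under $\vartheta\mapsto2\cos\vartheta$. The $e_k$ are orthonormal for the energy
\[\cD(\nu)=-\iint_{x\neq y}\log|x-y|\,d\nu(x)d\nu(y),\]
because $-\log|2\cos\vartheta-2\cos\vartheta'|=\sum_k\frac2k\cos k\vartheta\cos k\vartheta'$. Johansson's theorem \cite{Jo,DE06} states that, under ${\bf P}^H_{N,\b}$ with real $\b$, the moments of $\sum_i\delta_{x_i}-N\mu_H$ converge jointly in law to those of
\begin{equation}\label{johansson}
(1/\b'-1)\,\mathfrak m+\b^{-1/2}\sum_{k\geq1}g_ke_k .
\end{equation}
Here the $g_k$ are independent standard Gaussian variables, and $\mathfrak m$ is a signed measure on $[-2,2]$ which does not depend on $\b$.

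Let $J$ be an $N\times N$ symmetric tridiagonal matrix with independent entries $J_{jj}=a_j\in\R$ and $J_{j,j+1}=b_j>0$, whose densities are proportional to $e^{-N\b a^2/4}$ and $b^{j\b-1}e^{-N\b b^2/2}$. Dumitriu and Edelman \cite{DE02} proved that its eigenvalues have the density ${\bf P}^H_{N,\b}$. For a bounded symmetric function of the eigenvalues, the two resulting integrals are holomorphic in $\b$. The identity thus holds on $\HH$, for complex measures of total mass one.

Let $\psi:\R\to(0,\infty)$ be the increasing analytic bijection defined by $\psi^2-1-2\log\psi=2s^2$, and put $\theta=\psi'/\psi=2s/(\psi^2-1)$. Then $\psi(s)=1+s+O(s^2)$. On $\R$, $\psi'$ is bounded and $\theta(s)\leq C(1+|s|)$. We give each entry a real coordinate $w$ by
\begin{equation}\label{coord}
a_j=\sqrt{2/N}\;w,\qquad b_j=\sqrt{j/N}\;\psi\big(w/\sqrt{2j}\big).
\end{equation}
Entries are labeled by $\iota$, and $j=j(\iota)$ denotes the index of the entry. The law of $w_\iota$ has the density
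\begin{equation}\label{law}
\mathfrak p_\iota(w)=\mathfrak z_\iota^{-1}e^{-\b w^2/2}\theta_\iota(w).
\end{equation}
On the diagonal, $\theta_\iota=1$ and $\mathfrak z_\iota=\sqrt{2\pi/\b}$. Off the diagonal, $\theta_\iota(w)=\theta(w/\sqrt{2j})$ and
\[\mathfrak z_\iota=\sqrt{j/2}\;e^{j\b'}(j\b')^{-j\b'}\Gamma(j\b')=\sqrt{2\pi/\b}\,\big(1+O(1/j)\big),\qquad\mathfrak z_\iota\neq0.\]
The matrix $J^0$ given by $w=0$ has its spectrum in $[-2,2]$, and its characteristic polynomial is a rescaled Hermite polynomial. By the Hermite equation, $G(z)=N^{-1}\tr(z-J^0)^{-1}$ satisfies $G^2-zG+1=-G'/N$. Hence, locally uniformly outside $[-2,2]$,
\begin{equation}\label{center}
\tr(z-J^0)^{-1}=N\int\frac{d\mu_H(x)}{z-x}+O(1).
\end{equation}

\section{The partition function at complex temperature}\label{results}

\subsection{Notations and previous results}

For a measure with density $\rho$, put $\cS(\mu)=\int\rho\log\rho$. One has $\cS(\mu_H)=\frac12-\log2\pi$. We set $\Delta_{H,V}=\cS(\mu_H)-\cS(\mu_V)$ and
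\begin{equation}\label{An}
\cA_n(\b)=n^{\b'n+(q+1)R(\b)-q/2}\exp\Big\{-\b'n^2\cE_V(\mu_V)+n\big[f_0(\b)+(1-\b')\Delta_{H,V}\big]\Big\}.
\end{equation}
Let $\epsilon^*_h=\mu_V(\bS_h)$. For $m\in\R^{q+1}$, let $\omega_m$ be the signed measure on $\bS$ which gives mass $m_h$ to $\bS_h$ and whose logarithmic potential is constant on each cut (see Lemma \ref{filling}). Put
\[\cT(m)=\cD(\omega_m),\qquad v(m)=\int\log\rho_V\,d\omega_m .\]
The quadratic form $\cT$ is positive definite on $\{\sum m_h=0\}$. Let $\mathcal M_{n,k}$ be the set of $m\in\Z^{q+1}-n\epsilon^*$ with $\sum m_h=-k$, and define the theta function
\begin{equation}\label{theta0}
\Theta_{n,0}(\b)=\sum_{m\in\mathcal M_{n,0}}e^{-\b'\cT(m)+(\b'-1)v(m)}.
\end{equation}
It equals $1$ when $q=0$. Under (O), given real numbers $t_*$ and $v_*$, we put for $k\geq0$
\begin{align*}
\Theta_{n,k}(\b)&=\sum_{m\in\mathcal M_{n,k}}\exp\Big\{-\b'\Big[\cT(m)-2k\!\int\!\log|y_*-x|\,d\omega_m(x)+t_*k^2\Big]+(\b'-1)\big[v(m)+v_*k\big]\Big\},\\
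c_k(\b)&=\frac{\prod_{j=1}^k\Gamma(1+j\b')}{k!\,(2\pi\b')^{k/2}\,(\b')^{\b'k(k+1)/2}}.
\end{align*}

For real $\b$, under (A) and (R), the expansion of $\cZ_n^V$ is due to Shcherbina \cite{Sh13} and, to all orders, to Borot and Guionnet \cite{BG1,BG2}. The theta function was predicted in \cite{BDE}, and the term of order $n$ is obtained in greater generality in \cite{LS}. Complex potentials, with $\b$ an even integer, are studied in \cite{GKL}. The outpost was analyzed for $\b=2$ in \cite{Ey,Cl,BL}. For real $\b$, with $V$ strictly convex near $\bS$, Fan, Guionnet, Song and Wang \cite{FGSW} proved that it is asymptotically empty if $\b>1$ and occupied if $\b<1$. They left the case $\b=1$ open.

\subsection{Limiting results}\label{limiting}

\subsubsection{The partition function}

\begin{thm}\label{main}
Assume (A), and (R) or (O). There is a holomorphic function $B_V$ on $\HH$, real on $(0,\infty)$, such that the following holds uniformly on every compact $\K\subset\HH$.
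\begin{enumerate}
\item Under (R),
\begin{equation}\label{mainR}
\cZ_n^V(\b)=\cA_n(\b)\,e^{B_V(\b)}\big(\Theta_{n,0}(\b)+o(1)\big).
\end{equation}
\item Under (O), for some real $t_*,v_*$ depending only on $V$, and any integer $k_0\geq1/\min_\K\Re\b$,
\begin{equation}\label{mainO}
\cZ_n^V(\b)=\cA_n(\b)\,e^{B_V(\b)}\sum_{k=0}^{k_0}c_k(\b)\,n^{\frac k2-\b\frac{k(k+1)}4}\big(\Theta_{n,k}(\b)+o(1)\big).
\end{equation}
\end{enumerate}
\end{thm}

Through (\ref{mgf}), this describes the Laplace transform of the log-density for all $\Re z>-1$. It includes the characteristic function at any fixed frequency.

\subsubsection{The zeros}

\begin{thm}[Regular case]\label{zerosR}
Assume (A) and (R), and let $\K\subset\HH$ be compact. The following holds for $n$ large enough.
\begin{enumerate}
\item If $q=0$, then $\cZ_n^V$ has no zero in $\K$.
\item For any $q$, the zeros in $\K$ are bounded in number and bounded away from $\R$, uniformly in $n$.
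\item Let $q=1$, $\tau=\cT((-1,1))$ and $v=v((-1,1))$. If $v=0$ there is no zero in $\K$. If $v\neq0$, fix a small $\eta>0$ and consider the points
\begin{equation}\label{rays}
\frac{2\big(v+(2j+1)\pi i\big)}{v-2\tau x},\qquad j\in\Z,\quad x\in\Z+\tfrac12-n\epsilon_1^*,\quad v(v-2\tau x)>0.
\end{equation}
Every zero in $\K$ is within $\eta$ of one of them, and each of them which lies in $\K$ has exactly one zero within distance $\eta$.
\end{enumerate}
If $q=1$, $v\neq0$ and $\epsilon_1^*$ is irrational, the set of limit points of the zeros in $\HH$ is the union of the rays $\{t(|v|+(2j+1)\pi i):t>0\}$, $j\in\Z$.
\end{thm}

In example 2, $\omega_{(-1,1)}$ has a density proportional to $\operatorname{sgn}(x)/\sqrt{|\Pi(x)|}$. Hence $v$ is a positive multiple of $\int_1^2\log|p(x)/p(-x)|\,|\Pi(x)|^{-1/2}dx$. It vanishes for $t=0$ and is positive for $t>0$, so both alternatives occur.

\begin{thm}[Outpost]\label{zerosO}
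Assume (A) and (O), with any number of cuts.
\begin{enumerate}
\item The counting measure of the zeros of $\cZ_n^V$, divided by $\log n$, converges vaguely on $\HH$ to
\[\sum_{k\geq1}\frac k{4\pi}\,\mathrm{Leb}\big|_{\{\Re\b=1/k\}}.\]
\item For $k\geq1$, let $d_{n,k}$ be the value of $c_k\Theta_{n,k}/(c_{k-1}\Theta_{n,k-1})$ at $\b=1/k$. It stays in a compact subset of $(0,\infty)$ as $n$ varies. For fixed $k$ and $j\in\Z$, $\cZ_n^V$ has a zero at
\[\frac1k+\frac2{k\log n}\big(\log d_{n,k}+(2j+1)\pi i+o(1)\big).\]
\end{enumerate}
\end{thm}

\subsubsection{Consequences}

In these two statements $\b>0$ is real.

\begin{cor}[Number of outliers]\label{outliers}
Assume (A) and (O). Let $N_n$ be the number of particles in a fixed neighborhood of $y_*$ at positive distance from $\bS$. If $1/\b$ is not an integer, then $\P(N_n=\lfloor1/\b\rfloor)\to1$. If $\b=1/k$, then
\[\P(N_n=k-1)=\frac1{1+d_{n,k}}+o(1),\qquad\P(N_n=k)=\frac{d_{n,k}}{1+d_{n,k}}+o(1).\]
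\end{cor}

\begin{cor}[Mod-Gaussian convergence]\label{modG}
Assume (A), and (R) or (O). Let $\Lambda(z)=f_0((1+z)\b)-(1+z)f_0(\b)-z\Delta_{H,V}$. Then, locally uniformly in $z\in\C$,
\[\E\Big[e^{zn^{-1/3}(\mathcal L^V_{n,\b}-n\Lambda'(0))}\Big]\,e^{-n^{1/3}\Lambda''(0)z^2/2}\longrightarrow e^{\Lambda'''(0)z^3/6}.\]
\end{cor}

\section{Proofs of Theorems of Section \ref{limiting}}\label{proofs}

Two ingredients come from the theory at real temperature. The first is the change of variables which compares a general ensemble with Hermite ensembles \cite{Sh14} (see also \cite{BFG}). The second is the expansion of the tridiagonal matrix around its most likely value \cite{DE06,KRV}. The additional steps are the contour deformation of Section \ref{hermite} and the analytic localization of Section \ref{general}.

\subsection{Preliminaries}

We fix a rectangle $\K=[\sigma_0,\sigma_1]+i[-T,T]\subset\HH$. Estimates are uniform in $\b\in\K$ and hold for $n$ large. The constants $c,C>0$ may change from line to line.

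Let $r>0$, and let $I_0,\dots,I_q$ be compact intervals containing $[-2-4r,2+4r]$. Put
\[\Omega_h=\{z\in\C:\dist(z,I_h)<2r\},\qquad\mathcal C_h=\{z\in\C:\dist(z,I_h)=r\}.\]
Let $\mathcal H$ be the real Hilbert space of $W\in\bigoplus_hL^2(\mathcal C_h)$ with $W_h(\bar z)=\overline{W_h(z)}$. Linear and bilinear forms on $\mathcal H$ are extended $\C$-linearly to its complexification. Given integers $n_h\in[cn,n]$ and points $x_{h,1},\dots,x_{h,n_h}\in I_h$, set
\[\nu_h=\sum_i\delta_{x_{h,i}}-n_h\mu_H,\qquad W_h(z)=\int\frac{d\nu_h(x)}{z-x}.\]
By Cauchy's formula, the integral against $\nu_h$ of a function holomorphic on $\Omega_h$ is a bounded linear form in $W$. Double integrals give bounded quadratic forms in the same way. Let $\sA_\infty:\ell^2\to\mathcal H$ map $g=(g_{h,k})$ to the Cauchy transforms of $\sum_kg_{h,k}e_k$, $0\leq h\leq q$. Its columns decay exponentially in $k$.

We denote by $\E_\b$ the integral against the complex measure $\bigotimes_h{\bf P}^H_{n_h,\b}$, and by ${\bf 1}_I$ the indicator that $x_{h,i}\in I_h$ for all $h,i$. Consider bounded real quadratic forms $Q_n$ on $\mathcal H$ and holomorphic functions $\chi_h=\chi_{h,n}$ on $\Omega_h$, with the following properties.
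\begin{itemize}
\item[(Q1)] $Q_n\to Q$ in norm, and $Q(\sA_\infty g)\leq(1-c)|g|^2$ on $\ell^2$.
\item[(Q2)] $\E_\sigma\big[{\bf 1}_I\,e^{\sigma'Q_n(W)+c\|W\|^2}\big]\leq e^{Cn}$ for $\sigma\in[\sigma_0,\sigma_1]$.
\item[($\chi$1)] $0\leq\chi_h\leq1$ on $I_h$, and $|\chi_h(z)|\leq e^{C_\chi n(\Im z)^2}$ on $\Omega_h$.
\item[($\chi$2)] $|\chi_h(z)-1|\leq n^{-2}$ if $\dist(z,[-2,2])\leq r$.
\item[($\chi$3)] $|\chi_h(z)|\leq e^{-An}$ if $z$ is within $r$ of an endpoint of $I_h$.
\end{itemize}
For a bounded complex linear form $\varphi$, put
\begin{equation}\label{defF}
F=e^{\b'Q_n(W)+\varphi(W)}\prod_{h,i}\chi_h(x_{h,i}).
\end{equation}

\begin{proposition}\label{key}
There is $A_0$, independent of the $\chi_h$ and of $C_\chi$, such that the following holds if $A\geq A_0$.
\begin{enumerate}
\item For all $\b\in\K$ and all $\varphi$, we have $|\E_\b[{\bf 1}_IF]|\leq Ce^{C\|\varphi\|^2}$.
\item Let $\varphi=(1-\b')\varphi_{0,n}+\b'\varphi_{1,n}$, where $\varphi_{0,n},\varphi_{1,n}$ are real and converge to $\varphi_0,\varphi_1$. Then, locally uniformly in the interior of $\K$,
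\[\E_\b[{\bf 1}_IF]\to\exp\Big\{u_0+u_1\frac{(1-\b')^2}{\b'}+u_2(1-\b')+u_3\b'\Big\}.\]
The $u_i$ are real and depend only on $Q,\varphi_0,\varphi_1$. As functions of $\varphi_1$, $u_0$ and $u_1$ are constant, $u_2$ is linear and $u_3$ is a quadratic form.
\end{enumerate}
\end{proposition}

The measure behind $\E_\b$ has exponentially large total variation, and the content of the first assertion is that nothing is lost to this.

\subsection{Hermite case: proof of Proposition \ref{key}}\label{hermite}

We realize the points $x_{h,i}$ as the eigenvalues of independent tridiagonal matrices $J_h$, with the coordinates (\ref{coord}). Each index $j$ is carried by at most $2(q+1)$ coordinates. Since $W_h$ is a centered trace of the resolvent and $\prod_i\chi_h(x_{h,i})=\det\chi_h(J_h)$, the function $F$ is holomorphic in the entries as long as the spectrum of each $J_h$ lies inside $\mathcal C_h$.

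\subsubsection{Linearization}

Put $U_\iota=w_\iota$ on the diagonal and $U_\iota=\sqrt{2j}\,(\psi(w_\iota/\sqrt{2j})-1)$ off the diagonal. The entries of $J_h-J_h^0$ are then $\sqrt{2/n_h}\,U_\iota$ and $U_\iota/\sqrt{2n_h}$ respectively. Define a real linear map $\sA$ with values in $\mathcal H$ by
\[(\sA U)_h(z)=\tr\big[(z-J_h^0)^{-2}(J_h-J_h^0)\big].\]
Its columns have norm $O(n^{-1/2})$, so $\tr\sA^*\sA\leq C$. Suppose that each $J_h$, possibly complex, is within $r/2$ in operator norm of a real symmetric matrix with spectrum in $I_h$. Its resolvent is then bounded on $\mathcal C_h$. The resolvent identity at second order and (\ref{center}) give
\begin{equation}\label{lin}
\|W-\sA U\|\leq C\big(1+|U|^2/n\big).
\end{equation}

We claim that $\sA\sA^*\to\sA_\infty\sA_\infty^*$ in norm. It is enough to treat one block, of size $N$. For a real polynomial $f$, write
\[f(2\sqrt t\cos\vartheta)=\sum_{k\geq0}f_k(t)\cos k\vartheta,\qquad f'(2\sqrt t\cos\vartheta)=\sum_{k\in\Z}\phi_k(t)e^{ik\vartheta}.\]
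Near row $tN$, the off-diagonal entries of $J^0$ are $\sqrt t+o(1)$. The squared norm of the form $U\mapsto\tr[f'(J^0)(J-J^0)]$ is therefore
\[\frac2N\sum_j\big(f'(J^0)_{jj}^2+f'(J^0)_{j,j+1}^2\big)\longrightarrow2\int_0^1(\phi_0^2+\phi_1^2)\,dt.\]
Differentiation in $\vartheta$ and in $t$ gives $kf_k=2\sqrt t(\phi_{k-1}-\phi_{k+1})$ and $f_k'=(\phi_{k-1}+\phi_{k+1})/\sqrt t$ for $k\geq1$. Hence $\sum_kkf_kf_k'=2(\phi_0^2+\phi_1^2)$, and the limit equals $\frac12\sum_kkf_k(1)^2=\sum_k(\int f\,de_k)^2$. All these forms are bounded by $C\sup_{[-2,2]}|f'|^2$. Polarization and polynomial approximation of $x\mapsto(z-x)^{-2}$, uniformly in $z\in\mathcal C_h$, prove the claim.

Identify quadratic forms with symmetric operators. The operator $\sA^*Q_n\sA$ has the same nonzero spectrum as $(\sA\sA^*)^{1/2}Q_n(\sA\sA^*)^{1/2}$. By (Q1), we can thus fix $\varepsilon_1>0$ such that the positive part $\sB$ of $\sA^*(Q_n+\varepsilon_1)\sA$ satisfies
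\begin{equation}\label{B}
0\leq\sB\leq1-c,\qquad\tr\sB\leq C.
\end{equation}

\subsubsection{The contour}

For $t\in[0,1]$, let
\[\kappa_t=\Re(\b^{-1/2})+it\,\Im(\b^{-1/2}),\qquad\varrho_t=\Re(\b\kappa_t^2).\]
The argument of $\b\kappa_t^2$ lies between $0$ and $\arg\b$, so $\varrho_t\geq c$. Also $\varrho_1=1$. Let $\eta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $w_\iota^*=\theta_\iota'(0)/\b=O(j^{-1/2})$. For $\xi\in\R$, define
\[\gamma_\iota(\xi,t)=\kappa_0\xi+t\,\eta(\xi j^{-1/6})\big((\kappa_1-\kappa_0)\xi+w_\iota^*\big)\quad(j\geq j_0),\qquad\gamma_\iota(\xi,t)=\kappa_0\xi\quad(j<j_0).\]
Where the contour moves, $\gamma_\iota/\sqrt{2j}=O(j^{-1/3})$. We fix $j_0$ so that this lies in a small disc on which $\psi$ and $\log\theta$ are holomorphic. The deformation moves each $J_h$ by $O(n^{-1/3})$ in operator norm.

Call the coordinate $\xi_\iota$ \emph{small} if $j\geq j_0$ and $|\xi_\iota|\leq j^{1/6}$, and \emph{large} otherwise. For a small coordinate, $\gamma_\iota=\kappa_t\xi+tw_\iota^*$. Since $\xi w_\iota^*$ is bounded where the contour moves, (\ref{law}) gives
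\begin{equation}\label{tails}
|\mathfrak p_\iota(\gamma_\iota(\xi,t))|\leq Ce^{-c\xi^2}\ \text{ for all }\xi,\qquad|\mathfrak p_\iota(\gamma_\iota(\xi,t))|\leq Ce^{-\varrho_t\xi^2/2}\ \text{ for small }\xi .
\end{equation}
At $t=1$, the shift $w_\iota^*$ cancels the linear term of $\log\theta_\iota$. So for small $\xi$,
\begin{equation}\label{Y}
\mathfrak p_\iota(\gamma_\iota)\,\partial_\xi\gamma_\iota=\big(1+Y_\iota(\xi)\big)\frac{e^{-\xi^2/2}}{\sqrt{2\pi}},\qquad|Y_\iota(\xi)|\leq C\,\frac{1+\xi^2}j\leq C.
\end{equation}
By Cauchy's theorem, the left side has integral $1$ over $\R$. With $g$ a standard Gaussian variable, (\ref{tails}) then gives $\E[Y_\iota(g);|g|\leq j^{1/6}]=O(e^{-cj^{1/3}})$. For fixed $p'\geq2$ we have $|1+Y_\iota|^{p'}\leq1+p'\Re Y_\iota+C|Y_\iota|^2$, so
\begin{equation}\label{TV}
\E\big[|1+Y_\iota(g)|^{p'};\,|g|\leq j^{1/6}\big]\leq1+Cj^{-2}.
\end{equation}

From now on $\xi=(\xi_\iota)$ is the vector of all coordinates. Let $\mathcal U$ be the set of $\xi$ such that the real matrices $J_h$ given by $w=\kappa_0\xi$ have their spectra in the $I_h$. For a large constant $K$, split $\mathcal U$ into three parts:
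\begin{itemize}
\item $\mathcal U_1$, where $|\xi|^2\leq Kn$ and all eigenvalues are at distance at least $r/2$ from the endpoints of their interval;
\item $\mathcal U_2$, the rest of $\mathcal U\cap\{|\xi|^2\leq2Kn\}$;
\item $\mathcal U_3=\mathcal U\cap\{|\xi|^2>2Kn\}$.
\end{itemize}
The eigenvalues are $O(n^{-1/2})$-Lipschitz in $\xi$. There is therefore a smooth $\Xi$ with values in $[0,1]$ and $|\nabla\Xi|\leq1$, equal to $1$ on $\mathcal U_1$ and compactly supported in the interior of $\mathcal U_1\cup\mathcal U_2$. The form $F\prod_\iota\mathfrak p_\iota(w_\iota)dw_\iota$ is holomorphic along the homotopy $w_\iota=\gamma_\iota(\xi_\iota,s\Xi(\xi))$, $0\leq s\leq1$. By Stokes' theorem, $\E_\b[{\bf 1}_IF]$ is its integral over
\begin{equation}\label{contour}
w_\iota=\gamma_\iota(\xi_\iota,\Xi(\xi)),\qquad\xi\in\mathcal U.
\end{equation}
The Jacobian matrix of (\ref{contour}) is a bounded diagonal matrix plus a rank one matrix of norm $O(n)$. Its determinant is at most $e^{Cn}$ in modulus. On $\mathcal U_1$ the rank one part vanishes.

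\subsubsection{A pointwise bound}

Let $\xi\in\mathcal U_1\cup\mathcal U_2$ and $t=\Xi(\xi)$. Write $\xi=\xi'+\xi''$, where $\xi'$ carries the small coordinates and $\xi''$ the large ones. In this step, $o(1)$ is uniform in $\xi$ but may depend on $K$ and $C_\chi$.

There are $O(n^{5/6})$ large coordinates, since those with $j>\sqrt n$ satisfy $\xi_\iota^2>n^{1/6}$. For them $|U_\iota|\leq C|\xi_\iota|$. For the small ones, $U_\iota=\kappa_t\xi_\iota+O(j^{-1/2}(1+\xi_\iota^2))$. We use (\ref{lin}), the bound on the columns of $\sA$, and the Cauchy--Schwarz inequality with $\sum_\iota(nj)^{-1/2}\leq C$. This gives
\[\|W-\kappa_t\sA\xi'\|^2\leq C_K+C\mathcal R+o(1)|\xi''|^2,\qquad\mathcal R:=\sum_{\iota\ \rm small}\frac{\xi_\iota^4}{\sqrt{nj}}\leq\frac{|\xi'|^2}{\sqrt n}.\]
As $Q_n(\sA\xi')$ is real and $\varrho_t\geq c$, Young's inequality yields
\[\Re\big(\b'Q_n(W)+\varphi(W)\big)\leq\frac{\varrho_t}2\big(Q_n(\sA\xi')+\varepsilon_1\|\sA\xi'\|^2\big)+C\|W-\kappa_t\sA\xi'\|^2+C\|\varphi\|^2 .\]

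We turn to the cutoffs. Write $J_h-J_h^0=E'+E''$ according to small and large coordinates. Then $\|E'\|=O(n^{-1/3})$, and the squared Hilbert--Schmidt norm of $E''$ is at most $C|\xi''|^2/n$. In an orthonormal basis which triangularizes $J_h$, the eigenvalues are the diagonal entries of $J_h^0+E'+E''$. So at most $C|\xi''|^2/n$ of them are at distance more than $r$ from $[-2,2]$. They all have imaginary part $O(n^{-1/3})$. By ($\chi$1) and ($\chi$2), $\prod|\chi_h(x_{h,i})|\leq2e^{o(1)|\xi''|^2}$. Altogether,
\begin{equation}\label{pointwise}
|F|\leq C_K\exp\Big\{C\|\varphi\|^2+\frac{\varrho_t}2\langle\xi',\sB\xi'\rangle+C\mathcal R+o(1)|\xi''|^2\Big\}.
\end{equation}

Suppose moreover that an undeformed matrix has an eigenvalue within $r/2$ of an endpoint of $I_h$. During the deformation, the eigenvalues move continuously in the union of discs of radius $O(n^{-1/3})$ centered at the undeformed ones. Only $O(K)$ of these centers are at distance more than $r$ from $[-2,2]$, so the connected component of our eigenvalue has diameter $o(1)$. The deformed matrix thus has an eigenvalue within $r$ of the endpoint. By ($\chi$3), (\ref{pointwise}) then holds with an extra factor $e^{-An}$.

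\subsubsection{Integration: proof of the first assertion}

On $\mathcal U_2$, by (\ref{B}), (\ref{tails}) and (\ref{pointwise}), the integrand with its Jacobian is at most
\[\exp\{C\|\varphi\|^2+C_1n-c_1|\xi|^2\},\]
where $c_1,C_1$ do not depend on $K$, $A$ or $C_\chi$. At each point of $\mathcal U_2$, either $|\xi|^2>Kn$ or we gain a factor $e^{-An}$. For $A_0$ and $K$ large, the contribution of $\mathcal U_2$ is at most $e^{C\|\varphi\|^2-n}$.

On $\mathcal U_3$ the contour is real, and $\prod|\mathfrak p_\iota|$ is at most $e^{Cn}$ times the probability density at inverse temperature $\sigma$. By (Q2), $\E_\sigma[{\bf 1}_I|F|^p]\leq e^{Cn+C\|\varphi\|^2}$ for some $p>1$. The coordinates are independent with uniform Gaussian tails, so $\P_\sigma(|\xi|^2>2Kn)\leq e^{Cn-cKn}$. By H\"older's inequality, $\mathcal U_3$ also contributes at most $e^{C\|\varphi\|^2-n}$ if $K$ is large. We now fix $K$.

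On $\mathcal U_1$ we have $t=1$, and the deformed measure is a product. We insert (\ref{pointwise}), extend the integral to all $\xi$, and sum over the set $L$ of large coordinates. By (\ref{tails}), each $\iota\in L$ gives a factor at most $Ce^{-cj^{1/3}}$. By (\ref{Y}), the other coordinates give
\[\E\Big[e^{\frac12\langle g,\sB g\rangle}\prod_{\iota\notin L}{\bf 1}_{|g_\iota|\leq j^{1/6}}\,|1+Y_\iota(g_\iota)|\,e^{Cg_\iota^4/\sqrt{nj}}\Big],\]
where $g$ is standard Gaussian outside $L$ and zero on $L$. Apply H\"older's inequality with exponents $p,p'$, where $p$ is close to $1$. By (\ref{B}), the first factor is bounded in $L^p$, uniformly in $L$. Since $g_\iota^4/\sqrt{nj}\leq1$ on the range of integration, (\ref{TV}) bounds the $p'$-th moment of the product by
\[\prod_\iota\big(1+Cj^{-2}+C(nj)^{-1/2}\big)\leq C.\]
Finally, $\sum_L\prod_{\iota\in L}Ce^{-cj^{1/3}}\leq\prod_\iota(1+Ce^{-cj^{1/3}})\leq C$. This proves the first assertion.

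\subsubsection{The limit: proof of the second assertion}

By the first assertion and Vitali's theorem, we may take $\b$ real. Then $\|J_h-J_h^0\|\to0$ and ${\bf 1}_I\prod\chi_h(x_{h,i})\to1$ in probability. The $U_\iota$ are independent, with bounded variances and means $O(j^{-1/2})$. Hence (\ref{lin}), applied on contours closer to $[-2,2]$, shows that $W$ is bounded in probability there. By Montel's theorem $W$ is tight in $\mathcal H$. By (\ref{johansson}), it converges in law to $(1/\b'-1)\widehat{\mathfrak m}+\b^{-1/2}\sA_\infty g$, where $g$ is standard Gaussian and each component of $\widehat{\mathfrak m}$ is the Cauchy transform of $\mathfrak m$.

For $p>1$ close to $1$, the forms $pQ_n$ still satisfy (Q1) and (Q2). Increasing $A_0$ if necessary, the first assertion bounds $\E_\b[{\bf 1}_IF^p]$. We can therefore pass to the limit in the expectation. With $\varphi=(1-\b')\varphi_0+\b'\varphi_1$, the limiting exponent is
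\[\tfrac12Q(\sA_\infty g)+\b^{-1/2}\big[2(1-\b')Q(\widehat{\mathfrak m},\sA_\infty g)+\varphi(\sA_\infty g)\big]+\frac{(1-\b')^2Q(\widehat{\mathfrak m})+(1-\b')\varphi(\widehat{\mathfrak m})}{\b'}.\]
The Gaussian integral equals $\det(1-\sA_\infty^*Q\sA_\infty)^{-1/2}$ times the exponential of a real quadratic form in $(1-\b',\b'\varphi_1)$ divided by $\b'$. This is the announced expression. \qed

\subsection{General potential: proof of Theorem \ref{main}}\label{general}

It is enough to work on compact subsets of the interior of the rectangle $\K$. We use the measures $\mu_\epsilon$, the potentials $\cF_\epsilon$, the maps $\zeta_h^\epsilon$ and the seminorm $\|\cdot\|_*$ of the appendix. For any finite configuration $\lambda$ and $\nu=\sum_i\delta_{\lambda_i}-n\mu_\epsilon$, expanding $\cD(\nu)$ gives
\begin{equation}\label{split}
|\Delta(\lambda)|^2e^{-n\sum_iV(\lambda_i)}=\exp\Big\{-\cD(\nu)-n\int\cF_\epsilon\,d\nu-n^2\cE_V(\mu_\epsilon)\Big\}.
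\end{equation}
Take $n$ particles and $\epsilon=\epsilon^*$. By Lemma \ref{smear}, the modulus of the integrand of (\ref{Z}) is at most
\begin{equation}\label{crude}
|\cA_n(\b)|\exp\Big\{Cn-c\|\nu\|_*^2-\sigma'n\sum_i\cF(\lambda_i)\Big\}.
\end{equation}
Note also that $\int_\R e^{-\sigma'n\cF/2}\,dx\leq C$.

\subsubsection{Analytic localization}

We separate the particles near $\bS$ from the others by cutoffs which are entire functions, and we leave a gap between the two groups.

Write $\bS^s$ and $\bS_h^s$ for closed $s$-neighborhoods in $\R$. Fix $s>0$ so small that the $\bS_h^{4s}$ are disjoint, avoid $y_*$, and lie in the images of the neighborhood given by Lemma \ref{filling}. For a large integer $M$, put $\delta=s/M$ and $s_l=s+l\delta$. The sets $\bS^{s_l}\setminus\bS^{s_{l-1}}$, $1\leq l\leq M$, are called layers. Let $\tilde\lambda_i=\lambda_i+\mathsf z_i$, where the $\mathsf z_i$ are auxiliary independent centered Gaussian variables of variance $1/(Dn)$. We integrate (\ref{Z}) also over $\mathsf z$, and split the integral as follows.

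If some layer contains no $\tilde\lambda_i$, let $l$ be the largest index of such a layer. Call the particle $i$ \emph{active of type $h$} if $\tilde\lambda_i\in\bS_h^{s_{l-1}}$, and \emph{frozen} if $\tilde\lambda_i\notin\bS^{s_l}$. Let $n_h$ and $k$ be the numbers of these particles. Put $\epsilon_h=n_h/n$ and $m_h=n_h-n\epsilon_h^*$, so that $m\in\mathcal M_{n,k}$. By (\ref{crude}), each of the following parts contributes $O(e^{-n}|\cA_n|)$.
\begin{itemize}
\item[(a)] Some $|\mathsf z_i|\geq\delta/4$, provided $D\delta^2$ is large. Indeed this event has probability at most $2ne^{-Dn\delta^2/32}$.
\item[(b)] Not (a), and no layer is empty, provided $M$ is large. Indeed $M$ particles then lie in $\bS^{3s}\setminus\bS^{s/2}$, where $\cF$ has a positive lower bound independent of $M$.
\item[(c)] Not (a), and $|m|>K_0\sqrt n$, provided $K_0$ is large. Indeed $n_h$ lies between the numbers of particles in $\bS_h^{s/2}$ and in $\bS_h^{3s}$, so that $|m|\leq C\|\nu\|_*$.
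\end{itemize}
We fix $M$ and $K_0$; the constant $D$ will be chosen last. From now on $|m|\leq K_0\sqrt n$, hence $k\leq C\sqrt n$ and $\epsilon\to\epsilon^*$ uniformly. For given $l$, put
\[\zeta_h=\zeta_h^\epsilon,\qquad I_h=(\zeta_h^{\epsilon^*})^{-1}\big(\bS_h^{s_{l-1}+\delta/3}\big),\qquad\mathcal Y_l=\R\setminus\bS^{s_l-\delta/3}.\]
Restricting the active particles to $\zeta_h(I_h)$ and the frozen ones to $\mathcal Y_l$ only removes a subset of (a). After this restriction we integrate over all values of $\mathsf z$. An active particle at $\lambda$ receives the weight
\[X_h(\lambda)=\sqrt{\frac{Dn}{2\pi}}\int_{\bS_h^{s_{l-1}}}e^{-Dn(\lambda-u)^2/2}\,du.\]
The frozen particles $y=(y_1,\dots,y_k)$ receive a weight $\pi_l(y)\in[0,1]$. It is the probability that the $\tilde y_i$ avoid $\bS^{s_l}$ and meet each of the layers $l+1,\dots,M$.

The function $X_h$ is entire and, for real $x$ and $b$,
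\[|X_h(x+ib)|\leq e^{Dnb^2/2}X_h(x),\qquad|1-X_h(x+ib)|\leq e^{Dnb^2/2}(1-X_h(x)).\]
Choose $r$ so small that $I_h\supset[-2-4r,2+4r]$ and that $|\zeta_h(z)-\zeta_h^{\epsilon^*}(x)|\leq\delta/10$ for $x\in I_h$, $|z-x|\leq2r$. Then $\chi_h=X_h\circ\zeta_h$ satisfies ($\chi$1) and ($\chi$2). It satisfies ($\chi$3) with $A=D\delta^2/100$, because near an endpoint $\Re\zeta_h$ is at distance at least $\delta/5$ from $\bS_h^{s_{l-1}}$, while $|\Im\zeta_h|\leq\delta/10$. Moreover, for $y\in\mathcal Y_l$, the function $\log|y-\zeta_h(x)|$ extends holomorphically to $\Omega_h$, with a derivative bounded uniformly in $y$.

\subsubsection{Reduction to the Hermite case}

Write the active particles as $\zeta_h(x_{h,i})$. The kernels
\[L_{hh}(x,x')=\log\frac{\zeta_h(x)-\zeta_h(x')}{x-x'},\qquad L_{hh'}(x,x')=\log|\zeta_h(x)-\zeta_{h'}(x')|\quad(h\neq h')\]
extend holomorphically to $\Omega_h\times\Omega_{h'}$. Put $Q_n(W)=\sum_{h,h'}\iint L_{hh'}\,d\nu_h\,d\nu_{h'}$. The measure $\nu$ of (\ref{split}), formed with the active particles, is the sum of the images of the $\nu_h$ under the $\zeta_h$. Therefore
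\begin{equation}\label{DQ}
\cD(\nu)=\sum_h\cD(\nu_h)-Q_n(W)+\sum_{h,i}\log\zeta_h'(x_{h,i}).
\end{equation}

Let us check (Q1). The limit $Q$ is the form built on the $\zeta_h^{\epsilon^*}$. The matrix $\sA_\infty^*Q\sA_\infty$ has exponentially decaying entries. It is thus compact, and an eigenvector $g$ with nonzero eigenvalue decays exponentially. The $\sum_kg_{h,k}e_k$ are then signed measures of mass zero and finite energy. The number $|g|^2-Q(\sA_\infty g)$ is the energy of the sum of their images, which is positive. So every eigenvalue is less than $1$, and (Q1) follows by compactness.

Next, by (\ref{split}) for $H$, (\ref{ZH}) and $\cF^H\geq0$, the density of $\bigotimes_h{\bf P}^H_{n_h,\sigma}$ is at most
\[\exp\Big\{Cn-\sigma'\sum_h\cD(\nu_h)-\sigma'(n-k)\log n\Big\}.\]
By (\ref{DQ}) and Lemma \ref{smear}, its product with ${\bf 1}_Ie^{\sigma'Q_n(W)}$ is at most $e^{Cn-c\|\nu\|_*^2}$. Since $\|W\|\leq C\|\nu\|_*$ and the $I_h$ are bounded, (Q2) follows. These two properties do not involve $D$. We now fix $D$ so large that (a) is negligible and that $A\geq A_0$ for every $l$.

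On $I_h$, the function $\cF_\epsilon\circ\zeta_h-\epsilon_h\cF^H$ equals, up to a constant,
\[V\circ\zeta_h-\epsilon_hH-2\sum_{h'}\epsilon_{h'}\int L_{hh'}(\cdot,x')\,d\mu_H(x').\]
It is analytic on $I_h$ and constant on $[-2,2]$, hence constant, and its integral against $\nu_h$ vanishes. Comparing (\ref{split}) for $V$ and for $H$ by means of (\ref{DQ}), we obtain
\begin{equation}\label{decomp}
\cZ_n^V(\b)=\sum_{l,k,m}\frac{\mathcal W_m}{k!}\int_{\mathcal Y_l^k}\pi_l(y)\,|\Delta(y)|^\b e^{-n\b'\sum_i\cF_\epsilon(y_i)}\,\E_\b[{\bf 1}_IF]\,dy+O(e^{-n}|\cA_n|).
\end{equation}
Here $F$ is given by (\ref{defF}), with
\[\varphi(W)=\sum_h\int\Big[(1-\b')\log\zeta_h'+2\b'\sum_{i=1}^k\log|y_i-\zeta_h|\Big]d\nu_h,\qquad\|\varphi\|\leq C(1+k),\]
and
\[\mathcal W_m=n!\,e^{-\b'n^2\cE_V(\mu_\epsilon)}\prod_h\frac{\cZ^H_{n_h}(\b)}{n_h!}\exp\Big\{\tfrac34\b'n_h^2+(1-\b')n_h\int\log\zeta_h'\,d\mu_H\Big\}.\]
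We insert (\ref{ZH}), Stirling's formula and (\ref{entropy})--(\ref{expS}). The terms $n_h\log\epsilon_h$ cancel, and we find
\begin{equation}\label{Wm}
\mathcal W_m=\cA_n\,e^{B_0(\b)}\Big[\frac{n^{1-\b'}\Gamma(1+\b')}{(2\pi\b')^{\b'}}\,e^{n\b'c_V}\Big]^k e^{-\b'\cT(m)+(\b'-1)v(m)+o(1)(1+|m|^2)},
\end{equation}
where $B_0=(q+1)B_H-\frac q2\log2\pi+(R-\frac12)\sum_h\log\epsilon_h^*$. Furthermore
\[n\cF_\epsilon(y)=nc_V+n\cF(y)-2\Phi_m(y),\qquad\Phi_m(y)=n\int\log|y-x|\,d(\mu_\epsilon-\mu_V)(x).\]
On $\mathcal Y_l$ we have $|\Phi_m(y)|\leq C|m|+k\log(1+|y|)$. For bounded $m$ and $y$, we have $\Phi_m(y)=\int\log|y-x|\,d\omega_m(x)+o(1)$.

\subsubsection{Summation}

On $\mathcal M_{n,k}$, $\cT(m)\geq c|m|^2-Ck^2$. By the first assertion of Proposition \ref{key}, the term $(l,k,m)$ of (\ref{decomp}), divided by $|\cA_n|$, is therefore at most
\begin{equation}\label{dom}
Ce^{-c|m|^2+Ck^2}n^k\int_{\mathcal Y_l^k}\pi_l(y)\,|\Delta(y)|^\sigma\prod_i(1+|y_i|)^{Ck}e^{-n\sigma'\cF(y_i)}\,dy.
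\end{equation}
Under (O), let $\mathcal N$ be a small interval around $y_*$, disjoint from $\bS^{3s}$, on which $\cF(y)\geq c(y-y_*)^2$. Under (R), let $\mathcal N=\emptyset$. On $\mathcal Y_l\setminus\mathcal N$ we have $\cF(y)\geq c(1+\log(1+|y|))$. As $k\leq C\sqrt n$, each $y_i\notin\mathcal N$ yields a factor $e^{-cn}$, even after we charge to it its Vandermonde factors and a factor $n^2e^{Ck}$.

Suppose that $k_1\geq2$ of the $y_i$ lie in $\mathcal N$, and let $u$ be the sum of their squared distances to $y_*$. By the arithmetic-geometric inequality, their Vandermonde determinant satisfies $|\Delta|^2\leq(2u/(k_1-1))^{k_1(k_1-1)/2}$. Maximizing against $e^{-cnu}$, we see that these particles contribute at most
\[e^{Ck_1^2}n^{k_1}(Ck_1/n)^{\sigma k_1(k_1-1)/4}\leq n^{k_1-\sigma k_1(k_1-1)/10}.\]
For $k_1\leq1$ their contribution is $O(n)$. The sum over all $k_1$ is thus $O(n^C)$, and the sum over $k_1>k_0$ is $O(1/n)$ if $k_0$ is a large constant.

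It follows that configurations with some $y_i\notin\mathcal N$ contribute $O(e^{-cn})$. If all the $y_i$ are in $\mathcal N$, which includes the case $k=0$, then $\pi_l(y)={\bf 1}_{l=M}+O(e^{-cn})$. Up to $O(|\cA_n|/n)$, we may therefore keep only $l=M$, $k\leq k_0$ and $y\in\mathcal N^k$. Under (R) this leaves only $k=0$.

Fix $k$, let $m$ stay bounded, and put $y_i=y_*+t_i/\sqrt n$. For fixed $t$, the form $\varphi_{1,n}$ converges to $k$ times a fixed form. By the second assertion of Proposition \ref{key},
\[\E_\b[{\bf 1}_IF]\to\exp\big\{u_0+u_1(1-\b')^2/\b'+u_2(1-\b')k+u_3\b'k^2\big\}.\]
The limit only involves the kernels and test functions near $[-2,2]$, so the $u_i$ depend only on $V$. By dominated convergence, the integral in $y$ reduces to (\ref{mehta}) with $N=k$ and $a=n\b'\cF''(y_*)$. The power of $n$ is then
\[k(1-\b')-\frac k2-\b'\frac{k(k-1)}2=\frac k2-\b\frac{k(k+1)}4.\]
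After division by this power of $n$, the term $(M,k,m)$ is $O(e^{-c|m|^2}|\cA_n|)$, by (\ref{Wm}) and the first assertion. So we may sum the asymptotics over $m$. Collecting the constants gives (\ref{mainR}) and (\ref{mainO}), with
\[B_V=B_0+u_0+u_1\frac{(1-\b')^2}{\b'},\qquad t_*=\tfrac12\log\cF''(y_*)-u_3,\qquad v_*=\tfrac12\log\cF''(y_*)-\log2\pi-u_2.\]
The ratio of the powers of $n$ in the terms $k$ and $k-1$ is
\begin{equation}\label{ratio}
n^{(1-k\b)/2}.
\end{equation}
It tends to zero when $k\sigma>1$, so $k_0$ can be lowered to the value in the statement. \qed

\subsection{Zeros}

For fixed $k$, the function $\Theta_{n,k}$ depends on $n$ only through $n\epsilon^*$ modulo $\Z^{q+1}$, and it does so continuously. Every sequence of integers thus has a subsequence along which all the $\Theta_{n,k}$ converge locally uniformly. The limits are series of the same form, and are positive on $(0,\infty)$. It suffices to argue along such subsequences.

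\subsubsection{Regular case: proof of Theorem \ref{zerosR}}

The first two assertions follow from (\ref{mainR}) and Hurwitz's theorem. For $q=1$,
\[\Theta_{n,0}(\b)=\sum_{m\in\Z-n\epsilon_1^*}e^{-\b'\tau m^2+(\b'-1)vm}.\]
Up to a nonvanishing factor, this is a series to which Jacobi's triple product applies:
\[\sum_{j\in\Z}\mathsf q^{j^2}\mathsf y^j=\prod_{j\geq1}(1-\mathsf q^{2j})(1+\mathsf q^{2j-1}\mathsf y)(1+\mathsf q^{2j-1}/\mathsf y),\qquad\mathsf q=e^{-\b'\tau}.\]
So it vanishes exactly when two consecutive terms have ratio $-1$. For the terms $m=x\pm\frac12$, this means
\[\b'(v-2\tau x)=v+(2j+1)\pi i\quad\text{for some }j\in\Z.\]
If $v=0$ there is no solution in $\HH$. Otherwise the solutions in $\HH$ are the points (\ref{rays}). They are simple zeros, since $|\mathsf q|<1$ allows only one factor to vanish at a time. The same holds for the subsequential limits, and Hurwitz's theorem gives the third assertion. The last statement follows because $n\epsilon_1^*$ is then dense modulo $1$. \qed

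\subsubsection{Outpost: proof of Theorem \ref{zerosO}}

The functions $\log|\cZ_n^V/\cA_n|/\log n$ are subharmonic and, by (\ref{mainO}), locally bounded above. Outside the lines $\Re\b=1/k$ and the countably many zeros of the limiting theta functions, one term of (\ref{mainO}) dominates. There they converge to
\[\Psi(\b)=\max_{k\geq0}\Big(\frac k2-\Re\b\,\frac{k(k+1)}4\Big).\]
Such a sequence of subharmonic functions is relatively compact in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Ho}, so it converges to $\Psi$ in $L^1_{\rm loc}$. We apply the Laplacian and divide by $2\pi$. Since the slope of $\Psi$ jumps by $k/2$ across $\Re\b=1/k$, we get the first assertion.

The bounds on $d_{n,k}$ follow from the positivity of the limits. Put $\b=\frac1k+\frac{2u}{k\log n}$, and divide $\cZ_n^V$ by the term $k-1$ of (\ref{mainO}), taken without its $o(1)$. By (\ref{ratio}), the quotient is $1+d_{n,k}e^{-u}+o(1)$, locally uniformly in $u$. We conclude by Hurwitz's theorem. \qed

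\subsection{Proof of Corollaries \ref{outliers} and \ref{modG}}

For real $\b$, all the terms of (\ref{decomp}) are positive. Take $s$ and $\mathcal N$ small enough, depending on the given neighborhood. The retained configurations with $k$ frozen particles then have $N_n=k$. So $\P(N_n=k)$ is, up to $o(1)$, the share of the $k$-th term in (\ref{mainO}). Corollary \ref{outliers} follows from (\ref{ratio}).

For Corollary \ref{modG}, put $\mathcal B_n=\cZ_n^V/\cA_n$ and $z_n=zn^{-1/3}$, so that $z_n\log n\to0$. The $\Theta_{n,k}$ are equicontinuous, and are bounded below at the real point $\b$. Theorem \ref{main} thus gives $\mathcal B_n(\b(1+z_n))/\mathcal B_n(\b)\to1$ and $\log\mathcal B_n(\b)=O(\log n)$. By (\ref{mgf}) and (\ref{An}),
\[\E\big[e^{z_n\mathcal L^V_{n,\b}}\big]=e^{n\Lambda(z_n)}(1+o(1)),\]
and it remains to expand $\Lambda$ to third order. \qed

\section{Appendix: Some properties of equilibrium measures and of the logarithmic energy}\label{appendix}

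The first lemma is a variant of results in \cite{KM}, \cite[Appendix A]{BG2} and \cite{Sh14}. We do not require the masses to add up to $1$.

\begin{lemma}\label{filling}
Assume (A). For $\epsilon\in\R^{q+1}$ near $\epsilon^*$, there is a measure $\mu_\epsilon$ with $q+1$ cuts of masses $\epsilon_h$, such that $\mu_{\epsilon^*}=\mu_V$ and the following holds.
\begin{enumerate}
\item The function $\cF_\epsilon(x)=V(x)-2\int\log|x-y|\,d\mu_\epsilon(y)$ is constant on each cut. The density has the form given in (A), with endpoints and $P$ analytic in $\epsilon$. The derivative of $\mu_\epsilon$ at $\epsilon^*$ in the direction $m$ is $\omega_m$.
\item The increasing map $\zeta_h^\epsilon$ which transports $\epsilon_h\mu_H$ to the restriction of $\mu_\epsilon$ to its $h$-th cut extends holomorphically and injectively to a fixed complex neighborhood of $[-2,2]$. It is analytic in $\epsilon$, and $V\circ\zeta_h^\epsilon$ is holomorphic on this neighborhood.
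\item With $\epsilon=\epsilon^*+m/n$,
\begin{align}
\sum_h\epsilon_h\int\log(\zeta_h^\epsilon)'\,d\mu_H&=\sum_h\epsilon_h\big(\log\epsilon_h+\cS(\mu_H)\big)-\cS(\mu_\epsilon),\label{entropy}\\
n^2\big(\cE_V(\mu_\epsilon)-\cE_V(\mu_V)\big)&=nc_V\sum_hm_h+\cT(m)+O(|m|^3/n),\label{expE}\\
n\big(\cS(\mu_\epsilon)-\cS(\mu_V)\big)&=v(m)+\sum_hm_h+O(|m|^2/n).\label{expS}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha\in\R^{2q+2}$ near the vector of endpoints of $\bS$, let $\Pi_\alpha(z)=\prod_j(z-\alpha_j)$ and
\[G_\alpha(z)=\frac{\sqrt{\Pi_\alpha(z)}}{4\pi i}\oint\frac{V'(u)\,du}{(z-u)\sqrt{\Pi_\alpha(u)}},\]
where the contour surrounds the cuts but not $z$. At the endpoints of $\bS$, this is the Cauchy transform of $\mu_V$. In general $G_\alpha=O(z^q)$ at infinity, and $G_\alpha=\frac12(V'-p_\alpha\sqrt{\Pi_\alpha})$ near $\bS$. The function $p_\alpha$ is analytic in $(z,\alpha)$ and, by (A), has no zero near $\bS$.

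Map $\alpha$ to the $q+1$ coefficients of the polynomial part of $G_\alpha$ and the $q+1$ integrals $\frac1{2\pi i}\oint G_\alpha$ around the cuts. The function $\partial_{\alpha_j}G_\alpha/\sqrt{\Pi_\alpha}$ is rational and vanishes at infinity, and its only pole is a simple one at $\alpha_j$. Hence
\[\partial_{\alpha_j}G_\alpha(z)=\frac{p_\alpha(\alpha_j)}4\,\frac{\sqrt{\Pi_\alpha(z)}}{z-\alpha_j}.\]
These functions are linearly independent. A real combination with no polynomial part is the Cauchy transform of a signed measure whose potential is constant on each cut. If the masses of the cuts also vanish, this measure has zero energy and is zero. The differential of our map is thus invertible, and the inverse function theorem gives the first assertion.

For both $\mu_H$ and $\mu_\epsilon$, the distribution function is an analytic local coordinate inside a cut. At an endpoint, the same is true of the power $2/3$ of the mass counted from that endpoint. So $\zeta_h^\epsilon$ is analytic with positive derivative on the closed interval, jointly in $\epsilon$. This gives the second assertion.

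The relation $\rho_\epsilon(\zeta_h^\epsilon)(\zeta_h^\epsilon)'=\epsilon_h\rho_H$ between the densities gives (\ref{entropy}). Written in terms of the $\zeta_h^\epsilon$, both $\cS(\mu_\epsilon)$ and $\cE_V(\mu_\epsilon)$ are analytic in $\epsilon$. The derivative of the first at $\epsilon^*$ is $\int(1+\log\rho_V)\,d\omega_m$, which gives (\ref{expS}). The derivative of the second in $\epsilon_h$ is the value of $\cF_\epsilon$ on the $h$-th cut. At $\epsilon^*$ this value is $c_V$, and its derivative in the direction $m$ is $-2\int\log|x-y|\,d\omega_m(y)$, $x\in\bS_h$. This gives (\ref{expE}).
\end{proof}

The second lemma is the usual smearing estimate (see for instance \cite{RS}). Fix a compact interval whose interior contains a large neighborhood of $\bS$. Let $\|\nu\|_*$ be the supremum of $|\int f\,d\nu|$ over $1$-Lipschitz functions supported in this interval.

\begin{lemma}\label{smear}
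Let $\epsilon$ be near $\epsilon^*$, with $\sum\epsilon_h=N/n\leq1$. For distinct real $\lambda_1,\dots,\lambda_N$ and $\nu=\sum_i\delta_{\lambda_i}-n\mu_\epsilon$,
\[\cD(\nu)\geq c\|\nu\|_*^2-N\log n-Cn.\]
\end{lemma}

\begin{proof}
Let $\tilde\nu$ be obtained by spreading each $\delta_{\lambda_i}$ uniformly on the circle of radius $1/n$ around $\lambda_i$ in $\C$. Since $-\log|\cdot|$ is superharmonic, this does not increase the mutual energy of two particles. Each circle has self-energy $\log n$. The Cauchy transform of $\mu_\epsilon$ is bounded, so its potential is Lipschitz on $\C$ and the cross term changes by $O(n)$. Thus $\cD(\nu)\geq\cD(\tilde\nu)-N\log n-Cn$.

As $\tilde\nu$ has mass zero, $2\pi\cD(\tilde\nu)$ is the Dirichlet integral of its potential. Every test function $f$ extends to $\C$ with bounded support and bounded Lipschitz constant. Integration by parts gives $|\int f\,d\tilde\nu|^2\leq C\cD(\tilde\nu)$, while $|\int f\,d(\tilde\nu-\nu)|\leq C$.
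\end{proof}

\end{document}
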